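\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\pen}{pen}

\begin{document}

\title{The Price of Pooling Synthetic Control Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Correlated Synthetic Controls (CSC) share donor weights across many treated units by making the weights linear in covariates. We determine how much this can bias the average treatment effect on the treated. Suppose that every treated pre-treatment path lies in the convex hull of the donors' paths, so that separate and pooled synthetic controls both match the treated average exactly. For every design, an explicit semidefinite program gives the largest gap that least-squares CSC can leave on such panels, relative to the standard deviation of the treated paths. This constant is zero only when CSC amounts to splitting the sample into subgroups. It equals $(K-1)/(2K)$ for the main effects of $K$ categorical covariates crossed with proportional cell counts. In a factor model, it is the sharp leading constant of an error bound that needs no exact fit. Extra features help only at an exponential cost: in a full factorial design with $K$ binary covariates and additive treated outcomes, the smallest enlargement of the main effects that lowers the constant to a fixed $a\in(0,1/2)$ has $2^{K(1-\ent(a))+O(\log K)}$ features, where $\ent$ is the binary entropy. We also construct a randomised experiment in which CSC is inconsistent, although difference-in-differences and both pooled and separate synthetic controls are consistent.
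\end{abstract}

\section{Introduction}

A researcher who applies the Synthetic Control\footnote{Abbreviations: ATT -- Average Treatment Effect on the Treated; CSC -- Correlated Synthetic Controls; DGP -- Data Generating Process; DiD -- Difference-in-Differences; SC -- Synthetic Control.} (SC) method to many treated individuals has to decide how much their donor weights should have in common. She can fit separate weights for everybody, or one pooled set of weights for all. If both choices estimate the ATT well, is it safe to choose something in between? \citet{moev} proposes such an estimator, Correlated Synthetic Controls (CSC), in which the weight on each donor is an affine function of the treated individual's covariates. Moev bounds its estimation error under the assumption that these restricted weights fit every treated unit exactly, and leaves a bound under approximate fit for future work.

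This paper shows how far that bound can be extended. The natural weaker assumption is that each treated unit has \emph{some} exact SC. Under it, pooled and separate SC both reproduce the average treated path. CSC need not, because non-negativity ties the slopes of the weights to their levels, and least squares will give up the average in order to fit the slopes. We call the largest resulting gap, divided by the standard deviation of the treated paths, the \emph{price of pooling}. It depends only on the treated units' covariates and on the features built from them.

We make three contributions. Firstly, we find the price exactly. For every design, its square is the value of a semidefinite program (Proposition~\ref{p:sdp}). It vanishes if and only if the features merely partition the treated units. For the main effects of $K$ categorical covariates crossed with proportional cell counts, it is $(K-1)/(2K)$ (Proposition~\ref{p:values}). For an even number of treated units, shrinking the weights towards each other with any fixed continuous convex penalty that vanishes exactly at pooled weights has price $1/2$ (Proposition~\ref{p:soft}).

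Secondly, we ask whether adding interactions or other features can repair CSC. In the full factorial design with $K$ binary covariates, every enlargement of the main effects with $2^{o(K)}$ features has price $1/2-o(1)$. When the treated outcomes are additive in the covariates, we find the exact exponential rate at which features must be added to reach a given price (Proposition~\ref{p:features}).

Thirdly, we turn these results into statements about the ATT under interactive fixed effects. We give an error bound that assumes no exact fit and whose leading constant, the price, cannot be lowered (Proposition~\ref{p:bound}). We then exhibit a randomised experiment with two binary covariates and three factors in which CSC is inconsistent, while DiD, pooled SC and separate SC are consistent (Proposition~\ref{p:rct}). This holds with four noiseless pre-treatment periods, and with Gaussian noise if the number of periods grows faster than the logarithm of the sample size.

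Section~\ref{s:example} illustrates the mechanism with twelve workers. Section~\ref{s:frame} reviews related work and defines the price. Section~\ref{s:theory} states the results and Section~\ref{s:concl} discusses their limitations. All proofs are in Appendix~\ref{s:proofs}.

\section{Motivating Example}\label{s:example}

Consider four treated workers, one for each value of two binary covariates $x_1,x_2\in\{-1,1\}$, say college and marriage. We observe three years of pre-treatment wages. There are eight donors. Four are exact twins of the treated workers. The other four work in a volatile sector, where wages respond twice as strongly to the covariates and rise by 2 in the third year.
\begin{center}
\begin{tabular}{cccc}
\hline\hline
$(x_1,x_2)$ & Treated worker and twin & Volatile donor & CSC fit\\ \hline
$(+,+)$ & $(14,10,10)$ & $(18,10,12)$ & $(13,10,11)$\\
$(+,-)$ & $(10,14,10)$ & $(10,18,12)$ & $(10,13,11)$\\
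$(-,+)$ & $(10,6,10)$ & $(10,2,12)$ & $(10,7,11)$\\
$(-,-)$ & $(6,10,10)$ & $(2,10,12)$ & $(7,10,11)$\\ \hline
\end{tabular}
\end{center}
Without treatment, everybody would earn their third-year wage again in the fourth year. There is no noise and the treated wages are exactly linear in the covariates. Pooled and separate SC both ignore the volatile donors and recover the ATT without error.

CSC behaves differently. A weight $\omega+\alpha_1x_1+\alpha_2x_2$ is non-negative for all four workers only if $|\alpha_1|+|\alpha_2|\le\omega$. As a result, such weights can pass on at most half of the donors' wage swings on average. If the volatile donors receive an average weight of $p$, the best fit has a swing of $2+2p$ against a true swing of 4, and it overshoots the third year by $2p$. The loss is $(2-2p)^2+(2p)^2$, so least squares chooses $p=1/2$.\footnote{This is the calculation in Appendix~\ref{a:rct} with $K=2$ and $\pi_1=0$, after a shift, a rotation and a change of scale.} CSC therefore underestimates the ATT by 1.

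Had we deleted the four volatile donors, CSC would have estimated the ATT correctly. So additional donors can do harm even when there is no noise to overfit. The error is a quarter of the standard deviation of the treated paths, which is 4. We shall see that a quarter is the largest possible gap in this design.

\section{Framework}\label{s:frame}

\subsection{Related work}

\citet{adh} bound the bias of SC for one treated unit under exact fit. For many treated units, \citet{al} study penalised separate SCs, and \citet{ssa} estimate a sparse weight matrix jointly, without the simplex constraint. Apart from \citet{moev}, the closest paper is \citet{bfr}. They show that under simultaneous adoption the error of simplex weights is controlled by the realised imbalance of the treated average, and they put this imbalance in their objective. The noise terms in our Proposition~\ref{p:bound} come from their argument and that of \citet{adh}. Our question is how large the imbalance can be when it is the \emph{weights} that are pooled. To our knowledge, it has not been answered before.

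Other biases of SC are known. \citet{fp} show that noise biases SC when the number of donors is fixed, and \citet{ferman} shows that this bias can disappear with many donors and periods. \citet{bisw} show that SC can be biased under random assignment in a finite population, with examples in which the donors cannot reproduce the treated unit. The bias studied here is present without noise, with a twin for every treated unit, and in arbitrarily large samples.

We also borrow from other fields. Expressing a worst case as a semidefinite program in a Gram matrix, and then realising its feasible points, is the performance estimation method of \citet{dt} and \citet{thg}. The limited power of non-negative affine functions on a cube is familiar in the foundations of quantum theory \citep{barrett,jencova}, as is the principle that dimension limits the information that a stochastic map can carry \citep{fmpt}. The exponent in Proposition~\ref{p:features} is the rate-distortion function of \citet{shannon}, and our upper bound adapts his random coding argument.

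\subsection{Set-up}

There are $n$ treated units, $n_0$ donors, $T_0$ pre-treatment periods and one post-treatment period $T$. The pre-treatment outcomes of the treated units form the $n\times T_0$ matrix $U$, and those of the donors form the $n_0\times T_0$ matrix $Z$. We call $(U,Z)$ a \emph{panel}.

We write $\iota$ for a column of ones, $J=\iota\iota'/n$ and $\langle A,B\rangle=\tr(AB')$. Vectors carry the Euclidean norm. For a matrix $A$ with $n$ rows, let $\|A\|_n^2=\langle A,A\rangle/n$ and let $\bar A=A'\iota/n$ be its average row, so that $\|\bar A\|\le\|A\|_n$. The standard deviation of the treated paths is
\[
s(U)=\|U-JU\|_n .
\]
The notation $A\ge0$ is entrywise. A matrix $W$ is \emph{stochastic} if $W\ge0$ and $W\iota=\iota$.

\subsection{Correlated Synthetic Controls}

CSC gives donor $j$ the weight $w_{ij}=\omega_j+x_i\alpha_j$ in the SC of treated unit $i$, where $x_i$ is a row of covariates. Thus each column of $W=(w_{ij})$ must lie in the span of $\iota$ and the covariate columns. We allow any \emph{feature space}, meaning any linear subspace $V\subseteq\R^n$ that contains $\iota$. Let $r$ be its dimension and $H$ the orthogonal projection onto it. The \emph{main effects} of categorical covariates are the space spanned by the dummies of their levels.

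A weight matrix is \emph{feasible} if it is stochastic and $HW=W$. CSC solves\footnote{Like the bound in \citet{moev}, our definition omits unit intercepts. The examples in Propositions~\ref{p:bound} and~\ref{p:rct} work with or without them.}
\begin{equation}\label{e:csc}
\hat W\in\arg\min_{W\text{ feasible}}\|U-WZ\|_n^2 .
\end{equation}
Pooled SC is the case $V=\operatorname{span}(\iota)$ and separate SC is the case $V=\R^n$. The fit $\hat U=\hat WZ$ is the projection of $U$ onto a compact convex set, so it is unique even if $\hat W$ is not. Since feasible fits have columns in $V$, it is characterised by
\begin{equation}\label{e:vi}
\langle HU-\hat U,\;WZ-\hat U\rangle\le0\qquad\text{for all feasible }W.
\end{equation}
The \emph{imbalance} is the gap between the average treated path and the average synthetic path:
\[
b(U,Z)=\|(U-\hat U)'\iota/n\|.
\]

\subsection{The price of pooling}

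The Exact Fit assumption of \citet{moev} asks for a feasible $W$ that reproduces each treated unit's outcomes and covariates. With dummy covariates, this is very demanding. A vector of zeros and ones is a weighted average of such vectors only if all those with positive weight are equal to it. So rows of $W$ for different covariate profiles have disjoint supports, and the rank of $W$ is at least the number of profiles. Hence $V$ contains every function of the profile, and CSC is just pooled SC within each cell. To cover designs in which different cells really share information, we use the usual convex hull condition instead.

\begin{assumption}[\underline{Separate Fit}]
$U=SZ$ for some stochastic matrix $S$.
\end{assumption}

Under Separate Fit, separate SC has $\hat U=U$ and pooled SC has $\hat U=JU$. Both have zero imbalance.

\begin{definition}[\underline{Price of Pooling}]
The price $\beta(V)$ is the supremum of $b(U,Z)/s(U)$ over all $n_0$, all $T_0$ and all panels with $s(U)>0$ that satisfy Separate Fit.
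\end{definition}

\section{Theoretical properties}\label{s:theory}

\subsection{The exact price}

Our upper bounds come from comparing CSC with a feasible weight matrix of our own choosing.

\begin{lemma}[\underline{Comparison}]\label{l:comp}
Let $W$ be feasible and let $R=HU-WZ$. Then $b(U,Z)\le\frac12(\|R\|_n+\|\bar R\|)$.
\end{lemma}
\begin{proof} See Appendix~\ref{a:comp}. \end{proof}

Lower bounds are harder, since \eqref{e:csc} has no closed-form solution. We therefore work backwards. We choose the residual $E=HU-\hat U$ that we would like CSC to leave, and then build donors that make it do so.

\begin{lemma}[\underline{Realisation}]\label{l:real}
Let $U$ and $E$ be $n\times d$ matrices with $HE=E$. Suppose that there are $\phi\in V$ and $n\times n$ matrices $P,Q\ge0$ with $QH=Q$ such that
\begin{equation}\label{e:cert}
EU'=\phi\iota'-HP,\qquad E(HU-E)'=\phi\iota'-HQ .
\end{equation}
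Append $r$ columns of zeros to $U$. Then, for every $\eta>0$, there are $2n+1$ donors, $n$ of which are twins of the treated units, for which
\[
b(U,Z)\ge\|\bar E\|-\sqrt{\tr(Q)/n}-\eta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{a:real}. \end{proof}

Conversely, under Separate Fit, the first-order conditions of CSC give \eqref{e:cert} with $\tr Q=0$. These equations do not mention the donors, and they involve $U$ and $E$ only through inner products of rows. This leads to our first main result.

\begin{proposition}[\underline{Exact Price}]\label{p:sdp}
For every feature space $V$, the number $\beta(V)^2$ is the supremum of $\iota'(Q-P)\iota/n^2$ over all $n\times n$ matrices $P,Q,\Gamma$ such that:
\begin{enumerate}[(i)]
\item $P\ge0$, $Q\ge0$, $QH=Q$, $\tr Q=0$ and $\tr\Gamma\le n$;
\item the following matrix is symmetric and positive semidefinite:
\[
\begin{pmatrix}H(Q-P)H&HP(I-J)\\(I-J)P'H&\Gamma\end{pmatrix}.
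\]
\end{enumerate}
Moreover, $\beta(V)$ is unchanged if we only allow panels with $n_0\le2n+1$ and $T_0\le3n$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:sdp}. \end{proof}

The only input to this program is the hat matrix $H$. A researcher can therefore compute the price of a specification before looking at any outcome. In leading cases we can say more.

\begin{proposition}[\underline{Values of the Price}]\label{p:values}\leavevmode
\begin{enumerate}[(i)]
\item For every feature space, $\beta(V)\le1/2$.
\item $\beta(V)=0$ if and only if $V$ is spanned by the indicators of a partition of the treated units.
\item Let $V$ be the main effects of $K$ categorical covariates, each with at least two observed levels. Suppose that the share of treated units in every cell is the product of the marginal shares. Then
\[
\beta(V)=\frac{K-1}{2K}.
\]
\item Let $V$ be the main effects of $K$ covariates whose $nK$ values are independent fair signs. If $K\to\infty$ and $n/K\to\infty$, then $\beta(V)\ge1/2-C/\sqrt K$ with probability tending to one, where $C$ is an absolute constant.
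\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:values}. \end{proof}

Part (ii) says that the only linear restriction on the columns of $W$ that is always safe for the average is to run pooled SC within subgroups. In part (iii), neither the number of levels nor the marginal shares nor the sample size matters. Part (iv) shows that the problem is not confined to samples that fill all $2^K$ cells.

\subsection{Can the price be lowered?}

One might try to replace the linear restriction by shrinkage. Examples are a ridge penalty on $W-JW$ and a fused Lasso penalty on the differences between all pairs of rows.

\begin{proposition}[\underline{Soft Pooling}]\label{p:soft}
Let $n$ be even. For each $n_0$, fix a continuous convex function $\pen\ge0$ on the $n\times n_0$ stochastic matrices, not depending on the outcomes, which vanishes exactly when all rows are equal. Let $\hat W$ minimise $\|U-WZ\|_n^2+\pen(W)$ over all stochastic $W$. Then the supremum of $b(U,Z)/s(U)$ under Separate Fit is $1/2$. It is approached with four donors and two periods.
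\end{proposition}
\begin{proof} See Appendix~\ref{a:soft}. \end{proof}

Another possibility is to keep the main effects and add further features. The saturated model has price zero, so the question is how many features are needed. We give CSC the advantage of correct specification. Let $\beta_{\rm add}(V)\le\beta(V)$ be the price when we only allow panels in which every column of $U$ is additive in the covariates. Write $\ent(a)=-a\log_2a-(1-a)\log_2(1-a)$.

\begin{proposition}[\underline{Cost of Extra Features}]\label{p:features}
Suppose that there is one treated unit for each profile in $\{-1,1\}^K$. Consider feature spaces $V$ that contain the main effects.
\begin{enumerate}[(i)]
\item If $V$ has dimension $r$, then for every $a\in(0,1/2]$,
\[
\beta(V)\ge\beta_{\rm add}(V)\ge a-\sqrt{r\,2^{-K(1-\ent(a))}} .
\]
\item Fix $a\in(0,1/2)$ and let $r_K(a)$ be the smallest dimension of such a space with $\beta_{\rm add}(V)\le a$. As $K\to\infty$,
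\[
\log_2r_K(a)=K\,(1-\ent(a))+O(\log K).
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:features}. \end{proof}

The idea behind the lower bound is that an $r$-dimensional space of functions is controlled by its values at $r$ points. Its non-negative members therefore cannot concentrate on small neighbourhoods of most profiles unless $r$ is exponentially large. Lemma~\ref{l:real} converts this failure into imbalance.

In particular, interactions of any fixed order leave the price at $1/2-o(1)$. Guaranteeing an imbalance of at most a tenth of a standard deviation takes about $2^{0.53K}$ features, even though the treated outcomes have only $K+1$ parameters per period.

\subsection{CSC Bound without Exact Fit}

We now return to the ATT. Let $\tau$ be the average of $y_{iT}(1)-y_{iT}(0)$ over the treated units, and let $\hat\tau^{CSC}$ be the average of $y_{iT}(1)-\sum_j\hat w_{ij}y_{jT}$. If \eqref{e:csc} has several solutions, any of them may be chosen, as long as the choice does not use post-treatment outcomes.

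\begin{assumption}[\underline{DGP}]\label{as:dgp}
Untreated outcomes are $y_{it}(0)=\theta_tx_i'+\lambda_t\mu_i+\epsilon_{it}$, where:
\begin{enumerate}[(i)]
\item the $\epsilon_{it}$ are independent, mean zero and sub-Gaussian with variance proxy $\sigma^2$, and are independent of the covariates, the loadings and the treatment assignment;
\item the row vectors $\theta_t,\lambda_t$ are fixed, and $(\theta_T,\lambda_T)=\sum_{t\le T_0}\gamma_t(\theta_t,\lambda_t)$ for some $\gamma\in\R^{T_0}$, which we take to be of minimal norm.
\end{enumerate}
\end{assumption}

Let $q=\min_S\|U-SZ\|_n$, over stochastic $S$, be the misfit of separate SC. Let $\bar w=\hat W'\iota/n$ be the average CSC weights.

\begin{proposition}[\underline{Sharp CSC Bound}]\label{p:bound}
Under Assumption~\ref{as:dgp}, for every $h>0$, with probability at least $1-6e^{-h^2/2}$,
\begin{equation}\label{e:bound}
|\hat\tau^{CSC}-\tau|\le\|\gamma\|\big(\beta(V)s(U)+q\big)+\sigma\|\gamma\|\sqrt{2\log n_0+h^2}+h\sigma\Big(\sqrt{\tfrac{1+\|\gamma\|^2}{n}}+\|\bar w\|\Big).
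\end{equation}
Conversely, for every $V$ and every $\beta_0<\beta(V)$, there are DGPs satisfying Assumption~\ref{as:dgp}, with $\sigma=0$, $q=0$, a fixed number of factors and arbitrarily large $T_0$, in which $\|\gamma\|s(U)=1$ and $|\hat\tau^{CSC}-\tau|>\beta_0$. In these DGPs, adding unit intercepts does not change the estimate.
\end{proposition}
\begin{proof} See Appendix~\ref{a:bound}. \end{proof}

This is a bound under approximate fit of the kind that \citet{moev} asks for. With a fixed number of bounded, well-conditioned factors, $\|\gamma\|$ is typically of order $T_0^{-1/2}$ while $s(U)$ is of order $T_0^{1/2}$. So the overfitting term shrinks with the length of the panel, but the term containing the price does not. The converse shows that no refinement of the analysis can remove it.

\subsection{Comparison with DiD}

The worst case does not require selection into treatment. Fix $K\ge2$ and put $c=(K-1)/\sqrt K$. Draw $N$ independent units as follows. The treatment indicator $D_i$ equals one with a fixed probability in $(0,1)$. An unobserved type $\zeta_i\in\{0,1\}$ has $\Pr(\zeta_i=1\mid D_i=d)=\pi_d$. The covariates $x_i$ are uniform on $\{-1,1\}^K$ and independent of $(D_i,\zeta_i)$. There are $K+1$ factors, and
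\begin{equation}\label{e:rct}
y_{it}(0)=\lambda_t\mu_i+\epsilon_{it},\qquad\mu_i=(K^{\zeta_i}x_i,\;c\,\zeta_i)' ,
\end{equation}
with independent $N(0,\sigma^2)$ errors. The $T_0\times(K+1)$ matrix $\Lambda$ of pre-treatment factors satisfies $\Lambda'\Lambda=T_0I$ and $\Lambda'\iota=0$, which is possible whenever $T_0\ge K+2$. Finally, $\lambda_T=(0,\dots,0,1)$.

\begin{proposition}[\underline{Inconsistency of CSC}]\label{p:rct}
Suppose that:
\begin{enumerate}[(i)]
\item the DGP is \eqref{e:rct}, with $0<\pi_0<1$ and $0\le\pi_1\le1/(K+1)$;
\item $N\to\infty$, and either $\sigma=0$, or $\sigma>0$ is fixed and $T_0/\log N\to\infty$.
\end{enumerate}
Then pooled SC and separate SC are consistent, whereas DiD and CSC with main effects satisfy\footnote{We compute DiD directly as a difference of group means. Proposition 2 of \citet{moev} has an additional factor $1/n_0$, which this calculation does not give. We do not use that proposition.}
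\[
\hat\tau^{DiD}-\tau\stackrel{p}{\to}c\,(\pi_1-\pi_0),\qquad
\hat\tau^{CSC}-\tau\stackrel{p}{\to}-\frac c2\big(1+(K-1)\pi_1\big).
\]
The statements about the SC estimators hold with or without unit intercepts.
\end{proposition}
\begin{proof} See Appendix~\ref{a:rct}. \end{proof}

With $K=2$ and $\pi_0=\pi_1=1/4$, treatment is randomised and CSC is the only inconsistent estimator of the four. With $0<|\pi_1-\pi_0|<1/2$, there is selection on unobservables, which is the case that CSC was designed for, and yet DiD has the smaller asymptotic bias. With $\pi_1=0$, the bias of CSC is exactly $(K-1)/(2K)$ times the standard deviation $\sqrt K$ of the treated loadings. None of this contradicts Moev's bound for CSC, since Exact Fit fails here.

\subsection{Discussion}

\citet{moev} distinguishes pooling the weights, as CSC does, from pooling the outcomes, as \citet{bfr} do. Our results show that the distinction matters. Under Separate Fit, minimising any weighted sum of the unit-level and average misfits over unrestricted stochastic weights leaves no imbalance. Restricting the weights to a feature space has the same guarantee only for partitions.

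This also suggests a repair, which is to pool the outcomes as well. Add to \eqref{e:csc} the constraint $JWZ=JU$. Under Separate Fit it is met by $W=JS$, and it sets the imbalance to zero. In the designs of Proposition~\ref{p:values}(iii), the comparison weights used in the proof also meet it. The constrained fit therefore satisfies $\|HU-\hat U\|_n\le(1-1/K)s(U)$. With balanced binary covariates, unconstrained CSC can already be this far off, as the case $p=\pi_1=0$ of \eqref{e:psi} shows. In these designs, the constraint costs nothing in worst-case fit to $HU$.

\section{Conclusion}\label{s:concl}

An estimator that lies between pooled and separate SC can estimate the ATT worse than either. For least-squares weights that are linear in features, we have found the exact worst-case imbalance under Separate Fit, and shown that it is the best possible constant in an error bound for the ATT.

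The results have limitations. The price is a worst case, and the panels built by Lemma~\ref{l:real} may have many factors and very dispersed donors. Section~\ref{s:example} and Proposition~\ref{p:rct} show that neither is needed in the two-by-two design, but we make no claim about the size of the bias in any particular application. The lower bounds concern weights fitted by (penalised) least squares, and not all estimators of the ATT. Lastly, the upper bound in Proposition~\ref{p:features}(ii) is proved only for additive treated outcomes. We do not know how many features are needed to lower $\beta$ itself to a given level.

\appendix
\section{Proofs of main results}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:comp}}\label{a:comp}

Let $E=HU-\hat U$. Since $H\iota=\iota$, we have $b(U,Z)=\|\bar E\|$. Since $WZ-\hat U=E-R$, inequality \eqref{e:vi} reads $\langle E,E-R\rangle\le0$. This is the same as $\|E-R/2\|_n\le\|R\|_n/2$. Hence
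\[
\|\bar E\|\le\|\bar E-\bar R/2\|+\|\bar R\|/2\le\tfrac12\|R\|_n+\tfrac12\|\bar R\|.\qquad\qed
\]

Under Separate Fit, the choice $W=JS$ gives $R=(H-J)U$ and $\bar R=0$. Therefore
\begin{equation}\label{e:half}
b(U,Z)\le s(U)/2 .
\end{equation}
In particular, $b(U,Z)\le\beta(V)s(U)$ also holds when $s(U)=0$.

\subsection{Proof of Lemma \ref{l:real}}\label{a:real}

We proceed in three steps.

\emph{Step 1: reduction to full rank.} Let $O$ be an $n\times r$ matrix with $OO'=H$. For $\varepsilon>0$, replace $(U,E,\phi,P,Q)$ by
\[
[U,\,0],\quad[E,\,\sqrt\varepsilon\,O],\quad\phi+\varepsilon\iota,\quad P+\varepsilon\iota\iota',\quad Q+\varepsilon(H+\iota\iota').
\]
Both sides of the first equation in \eqref{e:cert} are unchanged, and both sides of the second fall by $\varepsilon H$. The other hypotheses persist, because $|H_{ij}|\le1$. The norm $\|\bar E\|$ does not decrease and $\tr Q$ rises by $\varepsilon(r+n)$. The new $E$ has column space $V$. The new $Q'$ maps $\R^n$ into $V$. Its determinant on $V$ is a non-zero polynomial in $\varepsilon$, because $H+\iota\iota'$ is invertible on $V$. So for all small $\varepsilon>0$ it also has column space $V$. It is therefore enough to prove the bound with $\eta=0$, without appending further columns, when $E$ and $Q'$ both have column space $V$.

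\emph{Step 2: the donors.} Let $A=HU-E$ be the intended fit. Choose a vector $z$ with $Ez=\phi$ and a matrix $\Delta_0$ with $E\Delta_0'=-H$. The matrix $\Omega=A-\iota z'-Q'\Delta_0$ has columns in $V$, and by \eqref{e:cert},
\[
E\Omega'=(\phi\iota'-HQ)-\phi\iota'+HQ=0 .
\]
Put $\Delta=\Delta_0+(Q')^+\Omega$, where $^+$ denotes the Moore--Penrose inverse. Then
\[
E\Delta'=-H,\qquad\iota z'+Q'\Delta=A .
\]
Take $L>0$ so large that $Q'\iota\le L\iota$, and define
\[
Z=\begin{pmatrix}U\\z'\\\iota z'+L\Delta\end{pmatrix},\qquad
W_A=\begin{pmatrix}0&\;\iota-Q'\iota/L\;&Q'/L\end{pmatrix}.
\]
The matrix $W_A$ is stochastic, has columns in $V$ and satisfies $W_AZ=A$.

\emph{Step 3: CSC is close to the intended fit.} By construction, $EZ'=\phi\iota'-H\Xi$ with $\Xi=[P,\,0,\,LI]\ge0$. For every feasible $W$, it follows that
\[
\langle E,WZ\rangle=\iota'\phi-\langle\Xi,W\rangle\le\iota'\phi .
\]
Taking the trace in \eqref{e:cert} gives $\langle E,A\rangle=\iota'\phi-\tr Q$. Hence $\langle HU-A,\hat U-A\rangle\le\tr Q$. Inequality \eqref{e:vi} with $W=W_A$ gives $\langle\hat U-HU,\hat U-A\rangle\le0$. Adding the two yields $\|\hat U-A\|_n^2\le\tr(Q)/n$. Since $U-A$ has average row $\bar E$, the claim follows from the triangle inequality. \qed

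\subsection{Proof of Proposition \ref{p:sdp}}\label{a:sdp}

Firstly, take a panel with $U=SZ$, scaled so that $s(U)=1$, and let $E=HU-\hat U$. By \eqref{e:vi}, $\hat W$ maximises the linear function $\langle EZ',W\rangle$ subject to $W\iota=\iota$, $(I-H)W=0$ and $W\ge0$. Linear programming duality gives multipliers $\psi$, $M$ and $\Xi\ge0$ with
\[
EZ'=\psi\iota'+(I-H)M-\Xi,\qquad\langle\Xi,\hat W\rangle=0 .
\]
Multiplying on the left by $H$ gives $EZ'=\phi\iota'-H\Xi$, where $\phi=H\psi$. Multiplying this on the right by $S'$ and by $\hat W'$ gives \eqref{e:cert} with $P=\Xi S'$ and $Q=\Xi\hat W'$. These matrices are non-negative, $QH=Q$ and $\tr Q=0$. From \eqref{e:cert},
\[
EE'=EU'H-E\hat U'=H(Q-P)H .
\]
Let $B=-(I-J)U$ and $\Gamma=BB'$. Then $EB'=HP(I-J)$ and $\tr\Gamma=n$. The block matrix in (ii) is thus the Gram matrix of the rows of $E$ and $B$. So $(P,Q,\Gamma)$ is admissible, and its value is $\iota'EE'\iota/n^2=b(U,Z)^2$.

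Secondly, let $(P,Q,\Gamma)$ be admissible with value $v>0$. Factor the block matrix to obtain $n\times2n$ matrices $E$ and $B$ with
\[
EE'=H(Q-P)H,\qquad EB'=HP(I-J),\qquad BB'=\Gamma .
\]
The first equation implies $HE=E$ and $\|\bar E\|^2=v$. Put $U=-(I-J)B$ and $\phi=HP\iota/n$. Then $s(U)\le1$ and
\[
EU'=-HP(I-J)=\phi\iota'-HP,\qquad E(HU-E)'=\phi\iota'-HPH-H(Q-P)H=\phi\iota'-HQ .
\]
Lemma~\ref{l:real} now gives panels satisfying Separate Fit, with $2n+1$ donors and $2n+r\le3n$ periods, in which $b(U,Z)\ge\sqrt v-\eta$ for arbitrarily small $\eta$. By \eqref{e:half} they have $s(U)>0$. Hence $\beta(V)^2\ge v$. \qed

\subsection{A lower bound for binary covariates}

The next lemma is used for Propositions~\ref{p:values}(iv) and~\ref{p:features}.

\begin{lemma}\label{l:binary}
Let $X$ be an $n\times K$ matrix of signs with rows $x_i$ and with columns in $V$. Let $a\in(0,1/2]$ and let $\nu\in\R^n$ be non-negative. Suppose that for every $j$ and every non-negative $f\in V$,
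\begin{equation}\label{e:loc}
\sum_if_i\Big(\frac{x_ix_j'}{K}-1+2a\Big)\le\nu'f .
\end{equation}
Then $\beta(V)\ge a-\sqrt{\iota'\nu/n}$. The same holds if we only allow panels in which the columns of $U$ lie in the column space of $X$.
\end{lemma}

\begin{proof}
By \eqref{e:loc}, the vector $g_j=(1-2a)\iota+\nu-Xx_j'/K$ lies in the dual cone of $V\cap\R^n_+$. By Farkas' lemma, this dual cone is $V^\perp+\R^n_+$. So $Hg_j=Hp_j$ for some $p_j\ge0$. Let $P$ have columns $ap_j$, and put
\begin{gather*}
U=[X/\sqrt K,\;0],\qquad E=[aX/\sqrt K,\;-a\iota],\qquad\phi=a(1-2a)\iota+aH\nu,\\
Q=a(1-a)(\iota\iota'-XX'/K)+a\nu\iota' .
\end{gather*}
Then $Q\ge0$, $QH=Q$ and $\tr Q=a\iota'\nu\le\iota'\nu$. Moreover,
\[
\phi\iota'-HP=aXX'/K=EU',\qquad\phi\iota'-HQ=a(1-a)XX'/K-a^2\iota\iota'=E(HU-E)' .
\]
Since $\|\bar E\|\ge a$ and $s(U)\le1$, Lemma~\ref{l:real} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:values}}\label{a:values}

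\emph{Part (i)} is \eqref{e:half}.

\emph{Part (ii).} If $V$ comes from a partition, then $H$ averages within its blocks and is stochastic. Lemma~\ref{l:comp} with $W=HS$ has $R=0$, so $\beta(V)=0$.

For the converse, we recall the standard fact that $H\ge0$ only for partitions. Indeed, $f'(I-H)f=\frac12\sum_{i,j}H_{ij}(f_i-f_j)^2$. So if $H\ge0$, then $V$ consists of the vectors that are constant on the connected components of the graph $\{(i,j):H_{ij}>0\}$.

Suppose then that $H$ has a negative entry. Let $U=[I,\,0]$, with $n+1$ columns. Take as donors the rows of $U$ and the rows of $[(n+1)I-\iota\iota',\;\iota]$. Placing the feasible weights $(H+\iota\iota')/(n+1)$ on the second group of donors gives the fit $[H,\,\iota]$. If $b(U,Z)=0$, the last column shows that CSC gives this group no weight. Then $\hat U=[W,\,0]$ for some $W\ge0$, and \eqref{e:vi} with the fit $[H,\,\iota]$ gives $\langle H-W,H-W\rangle\le0$. This is impossible, since $H$ has a negative entry. So $b(U,Z)>0$.

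\emph{Part (iii).} Let $H_k$ be the stochastic matrix that averages within the levels of covariate $k$. The covariates are independent under the empirical distribution, so $H-J=\sum_k(H_k-J)$. The matrix $W=K^{-1}\sum_kH_kS$ is feasible, with $R=(1-1/K)(H-J)U$ and $\bar R=0$. Lemma~\ref{l:comp} gives $\beta(V)\le a$, where $a=(K-1)/(2K)$.

For the lower bound, let $\xi_{ik}$ be a two-valued function of covariate $k$ of unit $i$, with empirical mean 0 and variance 1. Let $X=(\xi_{ik})$, with rows $\xi_i$, and define
\[
d_k(i,j)=\xi_{ik}^2-\xi_{ik}\xi_{jk},\qquad t_k(i)=\frac{\xi_{ik}^2+K}{K+1}.
\]
The two values have opposite signs, so $d_k\ge0$, and $d_k(i,i)=0$. For fixed $j$, both $d_k(\cdot,j)$ and $t_k$ are functions of covariate $k$ with mean one. For any such functions $g_1,\dots,g_K$, independence gives
\begin{equation}\label{e:prod}
H\Big(\prod_kg_k\Big)=1+\sum_k(g_k-1).
\end{equation}
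Now put
\begin{gather*}
U=[X,\;0],\qquad E=[aX,\;-a\sqrt K\iota],\qquad\phi_i=a(1-K+\|\xi_i\|^2),\\
P_{ij}=a\prod_kd_k(i,j),\qquad Q_{ij}=a(1-a)\sum_kd_k(i,j)\prod_{l\ne k}t_l(i).
\end{gather*}
Then $\phi\in V$, $P,Q\ge0$ and $\tr Q=0$. Each row of $Q$ is an affine function of $\xi_j$, so $QH=Q$. By \eqref{e:prod}, $(HP)_{ij}=\phi_i-a\xi_i\xi_j'$, which is the first equation in \eqref{e:cert}. Using \eqref{e:prod} again, and then $(1-a)(K-1)/(K+1)=a$,
\begin{align*}
(HQ)_{ij}&=a(1-a)\Big(\|\xi_i\|^2-\xi_i\xi_j'+\frac{K-1}{K+1}(\|\xi_i\|^2-K)\Big)\\
&=a\|\xi_i\|^2-a^2K-a(1-a)\xi_i\xi_j' .
\end{align*}
Since $a(1-K)=-2a^2K$, we get $\phi_i-(HQ)_{ij}=a(1-a)\xi_i\xi_j'-a^2K$, which is the second equation. Finally, $\|\bar E\|=a\sqrt K=a\,s(U)$, and Lemma~\ref{l:real} gives $\beta(V)\ge a$.

\emph{Part (iv).} Let $X$ be the covariate matrix and $\tilde X=[\iota,\,X]$. For a unit vector $v$, each entry of $\tilde Xv$ has second moment 1 and fourth moment at most 3. By H\"older's inequality, its mean absolute value is at least $1/\sqrt3$. The symmetrisation and contraction inequalities give
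\[
\mathbb E\sup_{\|v\|=1}\frac1n\Big|\,\|\tilde Xv\|_1-\mathbb E\|\tilde Xv\|_1\Big|\le4\sqrt{(K+1)/n}\to0 .
\]
Also, the operator norm of an $n\times K$ matrix of independent signs is at most an absolute constant times $\sqrt n+\sqrt K+t$, with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{vershynin}. So, with probability tending to one, $\|\tilde Xv\|_1\ge n\|v\|/2$ for all $v$, and $\|\tilde X\|_{op}^2\le Cn$. On this event, every non-negative $f=\tilde Xv$ satisfies
\[
f'Xx_j'/K\le Cn\|v\|/\sqrt K\le2C\,\iota'f/\sqrt K .
\]
For large $K$, Lemma~\ref{l:binary} applies with $\nu=0$ and $a=1/2-C/\sqrt K$. \qed

\subsection{Proof of Proposition \ref{p:soft}}\label{a:soft}

Under Separate Fit, $W=JS$ has zero penalty. By convexity, the first-order condition in the direction of $W$ gives
\[
\tfrac2n\langle U-\hat U,\,WZ-\hat U\rangle\le\pen(W)-\pen(\hat W)\le0 .
\]
This is \eqref{e:vi} with $H=I$, so the proof of Lemma~\ref{l:comp} gives $b(U,Z)\le s(U)/2$.

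For the lower bound, let $x_i=1$ for half of the treated units and $x_i=-1$ for the rest. Let $\varepsilon\to0$ and $L=\varepsilon^{-3}$. The treated paths are $\varepsilon(x_i,0)$, so $s(U)=\varepsilon$. The four donors are $\varepsilon(\pm1,0)$ and $\varepsilon L(\pm1,1)$.

Give unit $i$ the weight $1/(2L)$ on the donor $\varepsilon L(x_i,1)$, and split the rest equally between the first two donors. The fit is $\varepsilon(x_i/2,1/2)$. By convexity, the penalty is at most $\max\pen/(2L)=O(\varepsilon^3)$. So the minimum of the objective is at most $\varepsilon^2(1/2+o(1))$. In particular $\pen(\hat W)\to0$, and continuity and compactness give $\hat W-J\hat W\to0$.

Let $t$ be $L$ times the average total weight that $\hat W$ places on the last two donors. The second column of $\hat U$ has mean $\varepsilon t$, so $b(U,Z)/s(U)\ge t$. Since the $x_i$ sum to zero and $\hat W-J\hat W\to0$, we also have $n^{-1}\sum_ix_i\hat U_{i1}\le\varepsilon(t+o(1))$. The Cauchy--Schwarz inequality, applied to each column, gives
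\[
(1-t-o(1))_+^2+t^2\le\varepsilon^{-2}\|U-\hat U\|_n^2\le\tfrac12+o(1).
\]
This forces $t\to1/2$. \qed

\subsection{Proof of Proposition \ref{p:features}}\label{a:features}

Here $n=2^K$, and the covariate matrix $X$ satisfies $X'\iota=0$ and $X'X=nI$.

\emph{Part (i).} We use Auerbach's determinant argument. Take an $n\times r$ matrix whose columns are a basis of $V$. Let $\mathcal I$ index $r$ of its rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. So every non-negative $f\in V$ satisfies $\max_if_i\le\sum_{i\in\mathcal I}f_i$.

If $x_i$ and $x_j$ differ in $d$ coordinates, then $x_ix_j'/K-1+2a=2a-2d/K$. This is at most 1, and it is positive only if $d<aK$. For $a\le1/2$, a Hamming ball of radius $aK$ has at most $2^{K\ent(a)}$ points. Thus \eqref{e:loc} holds with $\nu$ equal to $2^{K\ent(a)}$ times the indicator of $\mathcal I$. Since $\iota'\nu/n=r2^{-K(1-\ent(a))}$, Lemma~\ref{l:binary} gives the claim.

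\emph{Part (ii), lower bound.} Suppose that $\beta_{\rm add}(V)\le a$. For large $K$, part (i) applies at $a+1/K$ and gives
\[
r\ge K^{-2}\,2^{K(1-\ent(a+1/K))}=2^{K(1-\ent(a))-O(\log K)} .
\]

\emph{Part (ii), upper bound.} Let $\ell=\lfloor aK\rfloor-1$, and draw $m=\lceil K^52^K/\binom K\ell\rceil$ profiles independently and uniformly. Fix a unit $i$. The number of draws at Hamming distance exactly $\ell$ from $x_i$ is binomial with mean at least $K^5$. By Chernoff's bound, it is at least $K^5/2$, except with probability $e^{-K^5/8}$. Given which draws these are, they are independent and uniform on that sphere, with mean $(1-2\ell/K)x_i$. By Hoeffding's inequality, every coordinate of their average is then within $K^{-3/2}$ of its mean, except with probability $2Ke^{-K^2/4}$. For large $K$, a union bound shows that some realisation has these properties for all $2^K$ units.

Fix such a realisation. Let row $i$ of the $n\times n$ stochastic matrix $W_1$ be the empirical distribution of the draws at distance $\ell$ from $x_i$. Then
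\[
W_1X=(1-2\ell/K)X+\Omega,
\]
where each row of $\Omega$ has norm at most $1/K$. Let $V$ be spanned by the main effects and the columns of $W_1$, at most $m$ of which are non-zero. Since $\binom K\ell\ge2^{K\ent(\ell/K)}/(K+1)$,
\[
\dim V\le m+K+1\le2^{K(1-\ent(a))+O(\log K)} .
\]
Now let $U=SZ$ be additive, say $U=\iota u'+X\Theta$. Then $HU=U$, and $s(U)$ is the Frobenius norm of $\Theta$. The matrix $W=W_1S$ is feasible, with
\[
R=U-W_1U=(2\ell/K)X\Theta-\Omega\Theta .
\]
Hence $\|R\|_n\le(2\ell+1)s(U)/K$ and $\|\bar R\|\le s(U)/K$. Lemma~\ref{l:comp} gives $b(U,Z)\le(\ell+1)s(U)/K\le a\,s(U)$. \qed

\subsection{Proof of Proposition \ref{p:bound}}\label{a:bound}

Firstly, we bound the imbalance of an arbitrary panel. Obtain $\tilde U$ by projecting each row of $U$ onto the convex hull of the donors' paths. Then $(\tilde U,Z)$ satisfies Separate Fit and $\|U-\tilde U\|_n=q$. The projection does not increase distances between rows, and $s(U)^2$ is half of the mean squared distance between rows. So $s(\tilde U)\le s(U)$. The map $U\mapsto U-\hat U$ is the identity minus a projection onto a convex set, and is therefore also 1-Lipschitz. Hence
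\[
b(U,Z)\le b(\tilde U,Z)+q\le\beta(V)s(U)+q .
\]

Secondly, let $y_i$ and $\epsilon_i$ be the vectors of pre-treatment outcomes and errors of any unit $i$. Assumption~\ref{as:dgp} gives $y_{iT}(0)=\gamma'y_i+\epsilon_{iT}-\gamma'\epsilon_i$. With $i$ running over treated units and $j$ over donors,
\[
\hat\tau^{CSC}-\tau=\frac{\gamma'(U-\hat U)'\iota}{n}+\sum_j\bar w_j\gamma'\epsilon_j+\frac1n\sum_i(\epsilon_{iT}-\gamma'\epsilon_i)-\sum_j\bar w_j\epsilon_{jT}.
\]
In absolute value, the first term is at most $\|\gamma\|b(U,Z)$. The second is at most $\max_j|\gamma'\epsilon_j|$. By a union bound, this exceeds $\sigma\|\gamma\|\sqrt{2\log n_0+h^2}$ with probability at most $2e^{-h^2/2}$. The third term is sub-Gaussian with variance proxy $\sigma^2(1+\|\gamma\|^2)/n$. Given $\hat W$, the fourth is sub-Gaussian with variance proxy $\sigma^2\|\bar w\|^2$. Each of these two exceeds its share of \eqref{e:bound} with probability at most $2e^{-h^2/2}$. This proves \eqref{e:bound}.

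For the converse, we may assume that $\beta_0\ge0$. Take a panel $(U_0,Z_0)$ with $d$ periods that satisfies Separate Fit, with $s(U_0)=1$ and $b(U_0,Z_0)>\beta_0$. Use its rows as loadings on $d$ factors, and set $\theta_t=0$ and $\sigma=0$. For any $m\ge1$, let the pre-treatment factor matrix $\Lambda$ consist of $m$ copies of $I_d$ and $m$ copies of $-I_d$, stacked vertically. As $\Lambda'\Lambda=2mI$, the objective is $2m$ times that of $(U_0,Z_0)$ and has the same minimisers. Let $\lambda_T$ be the unit vector in the direction of the average row of $U_0-\hat U_0$. Then $\hat\tau^{CSC}-\tau=b(U_0,Z_0)$, while $\|\gamma\|=(2m)^{-1/2}$ and $s(U)=(2m)^{1/2}$. Every pre-treatment path has mean zero, so fitted intercepts vanish. \qed

\subsection{Proof of Proposition \ref{p:rct}}\label{a:rct}

The pre-treatment factors have mean zero. So the error of DiD is $\lambda_T$ times the difference in mean loadings between the two groups, plus averages of errors. It converges in probability to $c(\pi_1-\pi_0)$. We treat the SC estimators in three steps. We work on the event, whose probability tends to one, that all $2^K$ profiles occur among the treated units and all $2^{K+1}$ values of $(x,\zeta)$ occur among the donors.

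\emph{Step 1: the objective.} The loadings are bounded. Gaussian tail bounds, Bernstein's inequality and a union bound over all pairs of units therefore give
\[
\max_{k,l}\big|y_k'y_l/T_0-\mu_k'\mu_l-\sigma^2\mathbf 1\{k=l\}\big|=o_p(1).
\]
When $\sigma=0$, the left-hand side is zero. Each residual path is a combination of paths whose coefficients have $\ell_1$ norm 2. So, uniformly over all stochastic $W$,
\begin{equation}\label{e:obj}
\frac{\|U-WZ\|_n^2}{T_0}=\mathcal L(W)+\sigma^2+\sigma^2\|W\|_n^2+o_p(1),\qquad
\mathcal L(W)=\frac1n\sum_i\Big\|\mu_i-\sum_jw_{ij}\mu_j\Big\|^2 .
\end{equation}
Following the idea of \citet{ferman}, spread the weights evenly among donors with the same $(x,\zeta)$. This preserves feasibility and $\mathcal L$, and it makes $\|W\|_n^2=O_p(1/N)$. Hence each of the three estimators satisfies
\begin{equation}\label{e:near}
\mathcal L(\hat W)\le\min_{W\text{ feasible}}\mathcal L(W)+o_p(1),\qquad\sigma^2\|\hat W\|_n^2=o_p(1).
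\end{equation}
Since $\|\bar w\|\le\|\hat W\|_n$, the post-treatment noise is negligible, and
\begin{equation}\label{e:err}
\hat\tau-\tau=\frac1n\sum_i\lambda_T\Big(\mu_i-\sum_j\hat w_{ij}\mu_j\Big)+o_p(1).
\end{equation}
Adding intercepts amounts to subtracting from each path its pre-treatment mean. As $\Lambda'\iota=0$, these means are uniformly $o_p(1)$. So \eqref{e:obj}--\eqref{e:err} continue to hold.

\emph{Step 2: pooled and separate SC.} Every treated loading is also the loading of a donor. For separate SC, the minimum of $\mathcal L$ is thus zero. For pooled SC, $\mathcal L$ exceeds its minimum by the squared gap between the mean treated loading and the synthetic loading. In both cases, \eqref{e:near} and \eqref{e:err} give consistency.

\emph{Step 3: CSC.} Let $\mathbb E_x$ denote the uniform average over $\{-1,1\}^K$. For feasible weights, write $m(x)=\sum_j(\omega_j+x\alpha_j)\mu_j$. The population mean loading of treated units with profile $x$ is $m^*(x)=(gx,\,c\pi_1)'$, where $g=1+(K-1)\pi_1$. Cell shares and cell means converge, and $m$ is bounded. So, uniformly over feasible weights and up to a term that does not depend on them,
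\[
\mathcal L(W)=\mathbb E_x\|m^*(x)-m(x)\|^2+o_p(1).
\]
Feasibility at all profiles implies $\|\alpha_j\|_1\le\omega_j$ and $\sum_j\omega_j=1$. Put $p=\sum_j\omega_j\zeta_j\in[0,1]$. The last coordinate of $m$ has mean $cp$, and its first $K$ coordinates satisfy
\[
\mathbb E_x\big[x\,m_{1:K}(x)\big]=\sum_jK^{\zeta_j}x_j\alpha_j\le\sum_jK^{\zeta_j}\omega_j=1+(K-1)p .
\]
For $m^*$, the same expectation is $gK$. The difference is therefore at least $(K-1)(1+K\pi_1-p)\ge0$. As $\mathbb E_x\|x\|^2=K$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:psi}
\mathbb E_x\|m^*(x)-m(x)\|^2\ge c^2\big[(1+K\pi_1-p)^2+(p-\pi_1)^2\big].
\end{equation}
Equality is attainable for every $p\in[0,1]$. Give the donors with profile $u$ the total weight $2^{-K}(1+xu'/K)\ge0$, and assign a share $p$ of it to those with $\zeta=1$. These weights are affine in $x$, sum to one, and give $m(x)=\big((1+(K-1)p)x/K,\;cp\big)'$.

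The right-hand side of \eqref{e:psi} is strictly convex in $p$, with minimiser $p^*=(1+(K+1)\pi_1)/2\in[1/2,1]$. By \eqref{e:near}, the value of $p$ chosen by CSC converges in probability to $p^*$. By \eqref{e:err},
\[
\hat\tau^{CSC}-\tau\stackrel{p}{\to}c\,(\pi_1-p^*)=-\frac c2\big(1+(K-1)\pi_1\big).\qquad\qed
\]

\end{document}
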